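# Euclidean Subspace Constrained Mean Shift Finds Riemannian Density Ridges: From Directional Data to Unknown Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what the Euclidean subspace constrained mean shift (SCMS) algorithm finds when it looks for a $d$-dimensional ridge in data lying on a $q$-dimensional submanifold of $\mathbb R^D$, with $d<q<D$. We prove that it finds the Riemannian ridge of the log-density, without any knowledge of the manifold or of $q$. The statistical rate depends on $q$ rather than $D$ and survives Gaussian noise as large as the bandwidth. The iterates converge linearly. On the sphere, the normalized Euclidean ridge differs from the directional ridge estimator of Zhang and Chen by only $h^2$ times their common error bound, where $h$ is the bandwidth. Finally, a Euclidean representation of the data preserves ridges only if it is an isometry up to scale, so no map projection does.

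## 1. Introduction

Density ridges summarize a point cloud by the curves or surfaces along which it concentrates. Let $L$ be a log-density on $\mathbb R^D$ with Hessian eigenvalues $\lambda_1\ge\dots\ge\lambda_D$. Its order-$d$ ridge consists of the points where $\lambda_{d+1}<0$ and $\nabla L$ is orthogonal to the last $D-d$ eigenvectors. The SCMS algorithm of Ozertem and Erdogmus (2011) searches for this set using a kernel density estimator (KDE).

Zhang and Chen (2021a) defined ridges on the unit sphere $\Omega_q\subset\mathbb R^{q+1}$ through the Riemannian Hessian and built a directional SCMS algorithm for them. Their Appendix B considers two ways of avoiding the new algorithm. The first, Euclidean SCMS in longitude and latitude, fails visibly near the poles. The second is Euclidean SCMS in the Cartesian coordinates of $\mathbb R^{q+1}$. They advise against it, expecting extra bias from normalizing the output and slower rates from the extra dimension. In their simulation, however, its errors can hardly be told apart from those of the directional algorithm.

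This raises a question: *in which Euclidean representations of manifold-valued data, if any, does the Euclidean ridge estimate the Riemannian one?*

There are reasons to expect a negative answer. The data have no Lebesgue density, and the third derivatives of the log-KDE grow like $h^{-2}$, which violates the usual stability conditions. Moreover, on the manifold itself the tangential part of the Euclidean Hessian does not converge to the Riemannian Hessian (Remark 3.1). We show that the Euclidean ridge leaves the manifold by a distance of order $h^2$, and that this displacement cancels the discrepancy.

*Main Results.* Let
$$\varepsilon=h^2+\sqrt{\frac{\log n}{nh^{q+4}}}.$$

- On any compact smooth submanifold, the Euclidean ridge estimator recovers the regular part of the Riemannian ridge with error $O_P(\varepsilon)$ (Theorem 3.3).
- The unmodified Euclidean SCMS algorithm converges R-linearly with factor $1-ch^2$. Without noise, its limit is within $O_P(\varepsilon)$ of the endpoint of the Riemannian subspace constrained gradient flow (Theorem 3.4).
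- On $\Omega_q$, the normalized Euclidean ridge and the directional ridge estimator are within $O_P(h^2\varepsilon)$ of each other (Theorem 4.1).
- An embedding gives consistent ridge estimates for all densities exactly when it is an isometry up to scale. No map projection preserves ridges, even if the observations are reweighted (Theorem 4.2 and Corollary 4.3).

*Other Related Literature.* Genovese et al. (2014) and Chen et al. (2015) developed ridge estimation for densities of full dimension. In that setting, Qiao and Polonik (2021) showed that SCMS can miss parts of a ridge. Qiao (2026) identified the dynamically stable part as its target and proved R-linear convergence. We borrow his notion of stability. The ridge estimators of Zhang and Chen (2021a,b) require a known sphere or product space, and the first of those papers asks for an algorithm on general manifolds.

The case $d=q$, where the ridge estimates the supporting manifold, was studied by Genovese et al. (2014) and recently in arXiv:2612.35270. Chen, Li and Yao (2026) estimate the geometry of the support from log-density derivatives. Our concern is $d<q$, where the ridge describes the density within its support.

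Ambient KDEs are known to adapt to the intrinsic dimension (Ozakin and Gray, 2009; Kim et al., 2019; Berenfeld and Hoffmann, 2021), and Lemma 3.1 is a result of this type. The cancellation in Lemma 3.2 has a counterpart in optimization, where the Hessian of a quadratic penalty function recovers that of the Lagrangian (Murray, 1971).

*Outline and Notation.* Section 2 gives definitions, Section 3 treats general submanifolds, and Section 4 returns to directional data. Proofs are in the appendices. All ridges are ridges of log-densities, as in the original algorithm and in the experiments of Zhang and Chen (2021a).

We write $M\oplus r$ for the closed $r$-neighborhood of $M$, and $\mathrm D$ for the derivative of a map. The constants $c,C>0$ and those implicit in $O(\cdot)$ may depend on the manifold, the density and any fixed sets or radii. They do not depend on $n$, $h$, the noise level, the iteration number or the initial point.

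## 2. Preliminaries

### 2.1 The KDE and SCMS Algorithm with Euclidean Data

Given $X_1,\dots,X_n\in\mathbb R^D$, let
$$\hat p(x)=\frac{1}{n(2\pi h^2)^{D/2}}\sum_{i=1}^n e^{-\|x-X_i\|^2/(2h^2)},\qquad \hat L=\log\hat p .$$
Let $\hat\lambda_1\ge\dots\ge\hat\lambda_D$ be the eigenvalues of $\nabla^2\hat L$, and let $\hat U$ project onto the last $D-d$ eigenvectors. Ties may be broken in any way. Put $\hat G=\hat U\nabla\hat L$. The Euclidean ridge is $\{\hat G=0,\ \hat\lambda_{d+1}<0\}$. Since the mean shift vector is $h^2\nabla\hat L$, the SCMS iteration is
$$x_{t+1}=x_t+h^2\hat G(x_t).\tag{1}$$

### 2.2 Geometry of a Submanifold

Let $M\subset\mathbb R^D$ be a compact smooth submanifold of dimension $q$. Denote its tangent and normal projections at $y$ by $P_y$ and $N_y$, its second fundamental form by $\mathrm{II}$, and its mean curvature vector by $H=\operatorname{tr}\mathrm{II}$. For a normal vector $\nu$, the shape operator $A_\nu$ is the symmetric matrix that vanishes on normal vectors and satisfies $u^TA_\nu v=\nu^T\mathrm{II}(u,v)$ on tangent vectors.

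Fix $0<r<\operatorname{reach}(M)$. On $M\oplus r$ the nearest point projection $\pi$ is smooth. Put $\nu(x)=x-\pi(x)$ and $\delta=\|\nu\|^2/2$. We use the standard facts (see Federer, 1959) that $\|A_\nu\|\le\|\nu\|/\operatorname{reach}(M)$ and
$$\nabla\delta=\nu,\qquad \mathrm D\pi=(I-A_\nu)^{-1}P_{\pi(x)},\qquad \|N_y(y'-y)\|\le\frac{\|y'-y\|^2}{2\operatorname{reach}(M)}\quad(y,y'\in M).\tag{2}$$
If a function $a$ on $M\oplus r$ restricts to $\ell$ on $M$, the Riemannian Hessian of $\ell$ is (Absil et al., 2013)
$$\mathcal H\ell=P_y\nabla^2a\,P_y+A_{N_y\nabla a}.\tag{3}$$

### 2.3 Riemannian Ridges

Let $f$ be a positive smooth density on $M$, and let $\ell=\log f$. Let $\lambda_1\ge\dots\ge\lambda_q$ be the tangential eigenvalues of $\mathcal H\ell$. On the open set $W=\{\lambda_d>\lambda_{d+1}\}$, let $U$ project onto the last $q-d$ tangent eigenvectors. Define
$$\xi=U\operatorname{grad}\ell,\qquad \underline R_d=\{y\in W:\xi(y)=0,\ \lambda_{d+1}(y)<0\}.$$

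Because $\xi=U\xi$, the derivative $\mathrm D\xi(y)$ at a ridge point takes values in the range of $U(y)$. The point is *regular* if $\mathrm D\xi(y)$ is onto this range. It is *stable* if the restriction of $\mathrm D\xi(y)$ to this range has only eigenvalues with negative real part. Stable points are regular, and near a regular point the ridge is a $d$-dimensional manifold.

Let $\varphi_s$ be the flow of $\xi$. Let $\mathcal B$ be the set of points whose trajectory stays in $W$ and converges to a stable ridge point, denoted $\varphi_\infty(y)$.

We use the following classical result (Fenichel, 1979; Falconer, 1983). Suppose that the zeros of a smooth vector field on a $q$-manifold form a $d$-manifold near a zero $y^*$, and that its derivative at $y^*$ has $q-d$ eigenvalues with negative real part. Then trajectories starting near $y^*$ stay near $y^*$ and converge, and the limit is a $C^2$ function of the initial point. Consequently $\mathcal B$ is open and $\varphi_\infty$ is $C^2$ on $\mathcal B$.

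## 3. The Euclidean SCMS Algorithm With Data on a Submanifold

### 3.1 Assumptions and Consistency of the Euclidean Ridge

Fix $1\le d<q<D$. The following conditions are in force throughout.

- **(M1)** (*Smoothness*) $M$ is a compact connected $C^\infty$ submanifold without boundary, and $f$ is positive and $C^\infty$.
- **(M2)** (*Sampling*) $X_i=Y_i+\sigma Z_i$, where $Y_i\sim f$ and $Z_i\sim N(0,I_D)$ are all independent, and $0\le\sigma\le h$.
- **(M3)** (*Bandwidth*) $h\to0$ and $nh^{q+6}/\log n\to\infty$. Equivalently, $\varepsilon/h\to0$.

Put $\tau^2=h^2+\sigma^2$. We work in the tube $\mathcal T=M\oplus r$ if $\sigma=0$, and in $\mathcal T=M\oplus\Lambda h$ otherwise, for any fixed $\Lambda>0$. Let $\hat R_d$ be the part of the Euclidean ridge in $\mathcal T$.

The first lemma writes the log-KDE as a quadratic penalty plus an approximate extension of $\ell$. Define
$$a_0(x)=\ell(\pi(x))-\tfrac12\log\det(I-A_{\nu(x)}),$$
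and define the random function $a$ by
$$\hat L=-\delta/\tau^2+a-\tfrac{D-q}{2}\log(2\pi\tau^2).$$

**Lemma 3.1.** *The following statements hold on an event $\mathcal E_n$ whose probability tends to one.*

*(a) On $\mathcal T$, the derivatives of $a-a_0$ of orders $0,1,2$ are $O(\varepsilon)$, and those of order $3$ are $O(\varepsilon/h)$.*

*(b) If $M=\Omega_q$ and $\sigma=0$, the Riemannian gradient and Hessian of $u\mapsto\partial_s\,a(su)$ on $\Omega_q$ are $O(\varepsilon)$, uniformly for $|s-1|\le r$.*

To resolve the layer of thickness $h^2$ around $M$, we use the coordinates
$$\Xi(y,w)=y+\tau^2\left(\tfrac12H(y)+w\right),\qquad y\in M,\quad w\perp T_yM .$$
Let $\lambda_j(y,w)$ and $U(y,w)$ be the tangential eigenvalues and trailing projection of $\mathcal H\ell(y)+A_w$, and put $\xi(y,w)=U(y,w)\operatorname{grad}\ell(y)$. A function of $(y,w)$ is *negligible* if it is $O(\varepsilon)$ and its first derivative is $O(\varepsilon/h)$.

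**Lemma 3.2.** *On $\mathcal E_n$, for large $n$, the following statements hold.*

*(a) For $x\in\mathcal T$, we have $\|(I-\hat U(x))N_{\pi(x)}\|\le Ch^2$ and $\tau^2\hat G(x)=-\nu(x)+O(h^2)$.*

*(b) Uniformly for bounded $w$, at $x=\Xi(y,w)$,*
$$\nabla\hat L=-w+\operatorname{grad}\ell(y)+\text{negligible},\qquad N_y\hat G=-w+O(\varepsilon).$$

*(c) On any compact set of pairs with $\lambda_d(y,w)>\lambda_{d+1}(y,w)$, at $x=\Xi(y,w)$, we have $\hat\lambda_j=\lambda_j(y,w)+O(\varepsilon)$ for $j\le q$, and*
$$\hat U=N_y+U(y,w)+\text{negligible},\qquad \hat G=-w+\xi(y,w)+\text{negligible}.$$

In the limit, the normal part of $\hat G=0$ forces $w=0$. This removes the extrinsic term $A_w$, and the tangential part becomes the Riemannian ridge equation.

**Remark 3.1.** Points of $M$ have $w=-H/2$, so there the Euclidean Hessian estimates $\mathcal H\ell-\frac12A_H$. On a flat torus in $\mathbb R^4$ with radii $r_1\ne r_2$, we have $A_H=\operatorname{diag}(r_1^{-2},r_2^{-2})$. Eigenvectors evaluated on this torus are therefore wrong in general, even in the limit.

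For $K\subset M$ and $A,B\subset\mathcal T$, define the localized Hausdorff distance
$$\mathtt{Haus}_K(A,B)=\max\Big\{\sup_{x\in A,\ \pi(x)\in K}\operatorname{dist}(x,B),\ \sup_{x\in B,\ \pi(x)\in K}\operatorname{dist}(x,A)\Big\},$$
where an empty supremum is zero.

**Theorem 3.3 (Consistency at the Intrinsic Rate).** *Let $K\subset W$ be compact, and suppose that every zero of $\xi$ in $K$ is a regular ridge point. With probability tending to one,*
$$\mathtt{Haus}_K(\hat R_d,\underline R_d)\le C\varepsilon,$$
*and every $x\in\hat R_d$ satisfies $x=\pi(x)+\frac{\tau^2}{2}H(\pi(x))+O(h^2\varepsilon)$.*

The choice $h=(\log n/n)^{1/(q+8)}$ gives the rate $(\log n/n)^{2/(q+8)}$. This is the rate obtained by Zhang and Chen (2021a) on a known sphere.

**Remark 3.2.** When $\sigma=0$, restricting to $\mathcal T$ requires no knowledge of $M$. Outside $\mathcal T$ we have $\hat p\le(2\pi h^2)^{-D/2}e^{-r^2/(2h^2)}\to0$, whereas $\hat p\ge ch^{q-D}$ on $\hat R_d$. It is enough to discard the ridge points where $\hat p<1$.

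### 3.2 Linear Convergence of the SCMS Algorithm

**Theorem 3.4 (Linear Convergence).** *Let $K\subset\mathcal B$ be compact. With probability tending to one, for every $x_0\in\mathcal T$ with $\pi(x_0)\in K$, the sequence (1) converges to a point $x^*\in\hat R_d$, and:*

*(a) $\|x_t-x^*\|\le C(1-ch^2)^t$ for all $t\ge0$.*

*(b) $\operatorname{dist}(x^*,\underline R_d)\le C\varepsilon$.*

*(c) $\|x^*-\varphi_\infty(\pi(x_0))\|\le C\varepsilon$ if $\sigma=0$. With noise, the bound is $C(\varepsilon+h^2|\log h|)$.*

The factor $1-ch^2$ has the same order as that of the directional algorithm. No assumption on the iterates, such as condition (A4) of Zhang and Chen (2021a), is needed. In particular, the algorithm can be started at the observations.

**Corollary 3.5.** *Let $\sigma=0$, and let $R$ be a compact component of $\underline R_d$ consisting of stable points. Let $K\subset\mathcal B$ be a compact neighborhood of $R$ with $\varphi_\infty(K)=R$. With probability tending to one, the set of SCMS limits from the observations in $K$ is within Hausdorff distance $C\{\varepsilon+(\log n/n)^{1/d}\}$ of $R$.*

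## 4. Euclidean Representations of Directional Data

### 4.1 Cartesian Coordinates

Let $M=\Omega_q$ and $\sigma=0$, so that $\pi(x)=x/\|x\|$. The directional KDE with the von Mises kernel and the same bandwidth is $\hat f_h(u)\propto\sum_i e^{-(1-u^TX_i)/h^2}$. Let $\tilde R_d$ be the Riemannian ridge of $\log\hat f_h$.

**Theorem 4.1 (Equivalence of the Two Estimators).** *For $K$ as in Theorem 3.3, with probability tending to one,*
$$\mathtt{Haus}_K\big(\pi(\hat R_d),\tilde R_d\big)\le Ch^2\varepsilon=C\left(h^4+\sqrt{\frac{\log n}{nh^{q}}}\right).$$

Thus the effect of normalization is of smaller order than the estimation rate. This accounts for the nearly equal errors in the simulation of Zhang and Chen (2021a, Appendix B).

### 4.2 Map Projections and Other Embeddings

Suppose that the data are first transformed by a smooth embedding $\Phi$ into a Euclidean space. Let $g$ be the metric of $M$ and $g'$ the pullback of the Euclidean metric under $\Phi$. The transformed log-density is $\ell-j$, where $j=\log(d\mathrm{vol}_{g'}/d\mathrm{vol}_g)$. Reweighting the observations by a fixed positive function changes $j$, so we allow $j$ to be arbitrary.

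**Theorem 4.2 (Rigidity).** *Let $g'$ be a smooth metric and $j$ a smooth function on a connected open set $O\subset M$. Suppose that $j$ is nonconstant or that $g'$ is not a constant multiple of $g$. Then some density $f$ satisfying (M1) has a stable ridge point $y\in O$ with the following property: for the metric $g'$, the function $\ell-j$ has an eigengap and a nonzero order-$d$ principal gradient at $y$.*

For a map projection from part of $\Omega_q$ into $\mathbb R^q$, the metric $g'$ is flat and cannot be a multiple of the round metric. Every map projection therefore misplaces the ridge of some density, in every open region and under every fixed weighting.

**Corollary 4.3.** *Let $\Phi:M\to\mathbb R^{D'}$ be a smooth embedding, and compute $\hat R_d$ from $\Phi(Y_1),\dots,\Phi(Y_n)$. Then $\operatorname{dist}(\Phi(y),\hat R_d)\to0$ in probability, for every $f$ and every stable $y\in\underline R_d$, if and only if $g'$ is a constant multiple of $g$.*

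## 5. Discussions

For data on a submanifold, the original SCMS algorithm already serves as a Riemannian ridge finder. It first settles onto a slightly displaced copy of the manifold and then follows the intrinsic flow. On the sphere, the directional estimator has no first-order statistical advantage over it. Our results do not address the running-time advantage reported for the directional implementation.

The exponents in our bounds are independent of $D$, but we have not shown this for the constants. We have also used the isotropy of both the Gaussian kernel and the noise. Growing ambient dimension, anisotropic noise and manifolds with boundary are left open.

## Appendix A. Proofs of Lemmas 3.1 and 3.2

**Proof of Lemma 3.1.** Write $\hat F=e^a=n^{-1}\sum_ik(x,X_i)$, where
$$k(x,X)=\frac{(2\pi\tau^2)^{(D-q)/2}}{(2\pi h^2)^{D/2}}\exp\Big(\frac{\delta(x)}{\tau^2}-\frac{\|x-X\|^2}{2h^2}\Big).$$

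*Bias.* Convolving the two Gaussians gives
$$\mathbb E\hat F(x)=(2\pi\tau^2)^{-q/2}\int_Me^{-\psi(x,y)/\tau^2}f(y)\,dy,\qquad \psi(x,y)=\tfrac12\|x-y\|^2-\delta(x).$$
By (2), for $x\in M\oplus r$,
$$\psi(x,y)=\tfrac12\|y-\pi(x)\|^2-\nu(x)^T(y-\pi(x))\ge c\|y-\pi(x)\|^2 .$$
The Hessian of $\psi(x,\cdot)$ at its minimum $\pi(x)$ is $I-A_{\nu(x)}$ on the tangent space. Locally in $x$, the Morse lemma with parameters gives coordinates $z$ around $\pi(x)$ in which $\psi=\|z\|^2/2$. After inserting a cutoff, we obtain
$$\mathbb E\hat F(x)=\mathbb E\,B(x,\tau Z)+\text{remainder},\qquad Z\sim N(0,I_q).$$
Here $B$ is smooth, has compact support in $z$, and satisfies $B(x,0)=e^{a_0(x)}$. The remainder and its first three derivatives are exponentially small in $\tau^{-2}$.

Differentiate in $x$ and expand in $\tau Z$. The linear term has mean zero, so compactness gives
$$\|\mathbb E\hat F-e^{a_0}\|_{C^3(M\oplus r)}\le Ch^2 .$$

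*Fluctuation.* For $x\in\mathcal T$, $X$ in the support of the data and $i\le4$, we claim that
$$\|\nabla_x^ik(x,X)\|\le Ch^{-q-i}\exp(-c\|X-\pi(x)\|^2/h^2).\tag{4}$$
If $\sigma=0$, then $k=(2\pi h^2)^{-q/2}e^{-\psi/h^2}$. We have $\nabla_x\psi=\pi(x)-X$, and the higher derivatives of $\psi$ are bounded, so (4) follows from the lower bound on $\psi$. If $\sigma>0$, then $\|\nu(x)\|\le\Lambda h$. The $i$th derivatives of $e^{\delta/\tau^2}$ are then $O(h^{-i})$, and (4) follows from the Leibniz rule.

Integrating first over the noise and then over $M$ gives $\mathbb E e^{-c\|X-y\|^2/h^2}\le Ch^q$, uniformly in $y\in M$. Each entry of $\nabla^i_x k$ is thus bounded by $Ch^{-q-i}$ and has variance at most $Ch^{-q-2i}$.

Apply Bernstein's inequality on an $n^{-2}$-net of $\mathcal T$, which has polynomial size. For $i\le3$ the Lipschitz constants are $O(h^{-q-4})=O(n)$, so the discretization error is $O(1/n)$. With probability tending to one,
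$$\sup_{\mathcal T}\|\nabla^i(\hat F-\mathbb E\hat F)\|\le Ch^{-i}\sqrt{\log n/(nh^q)},\qquad i\le3 .$$
Hence $E=\hat Fe^{-a_0}-1$ satisfies the bounds in (a). These bounds tend to zero, so they also hold for $a-a_0=\log(1+E)$.

*The sphere.* Here
$$k(su,X)=(2\pi h^2)^{-q/2}e^{-s\|u-X\|^2/(2h^2)},\qquad a_0(su)=\ell(u)-\tfrac q2\log s.$$
Differentiation in $s$ multiplies $k$ by $-\|u-X\|^2/(2h^2)$. The $i$th $u$-derivatives of $\partial_sk$ therefore still satisfy (4), with no further factor of $h^{-1}$. The same argument shows that $\partial_sE$ and its first two $u$-derivatives are $O(\varepsilon)$. Part (b) follows from $\partial_sa=-q/(2s)+\partial_sE/(1+E)$. ∎

**Proof of Lemma 3.2.** (a) By (2) and Lemma 3.1,
$$\tau^2\nabla^2\hat L=-I+\mathrm D\pi+O(h^2).$$
The symmetric matrix $\mathrm D\pi$ vanishes on the normal space, and its other eigenvalues are at least $1/2$. By the Davis–Kahan theorem, the projection onto the last $D-q$ eigenvectors of $\nabla^2\hat L$ is $N_{\pi(x)}+O(h^2)$. These eigenvectors lie in the range of $\hat U$, which proves the first claim. The second follows from $\tau^2\hat G=\hat U(-\nu+\tau^2\nabla a)$.

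(b) The map $\Xi(y,w)-y$ is $O(h^2)$ in $C^1$. Hence $\nabla^ia(\Xi(y,w))-\nabla^ia_0(y)$ is negligible for $i=1,2$. Since $\operatorname{tr}A_\nu=H^T\nu$,
$$\nabla a_0(y)=\operatorname{grad}\ell(y)+\tfrac12H(y).\tag{5}$$
Now $\nabla\hat L=-H/2-w+\nabla a$ gives the first claim, and (a) gives the second.

(c) Put $z=H/2+w$. By (2),
$$\nabla^2\hat L=-N_y/\tau^2+S,\qquad S=A_z(I-\tau^2A_z)^{-1}+\nabla^2a .$$
The matrix $S$ differs negligibly from $S_0=A_z+\nabla^2a_0(y)$. By (3) and (5),
$$P_yS_0P_y=\mathcal H\ell(y)+A_w.\tag{6}$$

It remains to handle the divergent term. Regard $S$ as a bounded symmetric matrix variable, and fix a constant $b>\|S\|+1$. For $t$ near zero, let $Q(t,y,S)$ be the spectral projection of $-N_y+tS$ for eigenvalues above $-1/2$. It is smooth and equals $P_y$ at $t=0$.

The matrix $Q(-N_y+tS)Q$ vanishes at $t=0$. Its $t$-derivative there is $P_ySP_y$, because $N_yP_y=0$. Therefore
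$$J(t,y,S)=t^{-1}Q(-N_y+tS)Q-b(I-Q)$$
extends smoothly to $t=0$, with value $P_ySP_y-bN_y$.

For small $t>0$, the first $q$ eigenvalues of $-N_y/t+S$ lie in $[-\|S\|,\|S\|]$. Its first $q$ eigenpairs are thus those of $J$. Also, $J(\tau^2,y,S)-J(0,y,S_0)$ is negligible. By (6), Weyl's inequality gives the eigenvalue estimates, and smoothness of spectral projections across a gap gives the estimate for $\hat U$. Multiplying by the expansion of $\nabla\hat L$ gives the estimate for $\hat G$. ∎

## Appendix B. Proof of Theorem 3.3

We need a standard uniform version of the implicit function theorem.

**Lemma B.1.** *Let $\Gamma$ be a smooth section of a vector bundle over a Riemannian manifold. Let $K$ be compact, and suppose that $\mathrm D\Gamma$ is onto the fiber at each zero in $K$. Fix a neighborhood of $K$. There are $c,C>0$ with the following property. If a section $\Gamma'$ is within $c$ of $\Gamma$ in $C^1$ on this neighborhood, and $p\in K$ satisfies $\|\Gamma'(p)\|\le c$, then $\Gamma'$ has a zero within distance $C\|\Gamma'(p)\|$ of $p$.*

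**Proof.** By compactness, taking $c$ small forces $p$ to be as close as we wish to a zero of $\Gamma$ in $K$. Cover these zeros by finitely many small balls in trivializing charts. On each doubled ball we can arrange that $\|\mathrm D\Gamma'\,J-I\|\le1/2$, where $J$ is a right inverse of $\mathrm D\Gamma$ at the center. Each step of $p\mapsto p-J\Gamma'(p)$ then at least halves $\|\Gamma'\|$. The total displacement is at most $2\|J\|\|\Gamma'(p)\|$, so the iterates stay in the doubled ball and converge to a zero. ∎

In our applications the zeros of $\Gamma$ in $K$ have $\lambda_{d+1}<0$. The zeros produced by the lemma are close to them, so they satisfy the corresponding sign condition, by continuity or by Lemma 3.2(c).

**Proof of Theorem 3.3.** Work on $\mathcal E_n$. Let $x=\Xi(y,w)\in\hat R_d$. Lemma 3.2(a) shows that $w$ is bounded, and part (b) then gives $w=O(\varepsilon)$. This proves the formula for $x$. If $y\in K$, part (c) gives $\xi(y)=O(\varepsilon)$. Lemma B.1 with $\Gamma'=\Gamma=\xi$ yields $\operatorname{dist}(x,\underline R_d)\le C\varepsilon$.

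For the other direction, choose $w_0>0$ so that $\lambda_d(y,w)>\lambda_{d+1}(y,w)$ on $K'=\{y\in K,\ \|w\|\le w_0\}$. Near $K'$, consider the bundle whose fiber is the range of $N_y+U(y,w)$, with sections
$$\Gamma=-w+\xi(y,w),\qquad\Gamma'=\big(N_y+U(y,w)\big)\,\hat G\circ\Xi .\tag{7}$$
The zeros of $\Gamma$ are the pairs $(y,0)$ with $\xi(y)=0$. At those in $K'$ its derivative is block triangular, with diagonal blocks $-I$ and $\mathrm D\xi(y)$, so it is onto.

By Lemma 3.2(c), $\Gamma'-\Gamma$ is negligible. Moreover, $\Gamma'$ and $\hat G\circ\Xi$ have the same zeros, since $\hat G=\hat U\hat G$ and $\|\hat U-N_y-U(y,w)\|\le1/2$. For $y\in\underline R_d\cap K$ we have $\Gamma'(y,0)=O(\varepsilon)$. Lemma B.1 gives a point of $\hat R_d$ within $C\varepsilon$ of $y$. ∎

## Appendix C. Proofs of Theorem 3.4 and Corollary 3.5

**Proof of Theorem 3.4.** Work on $\mathcal E_n$. Write
$$x_t=\Xi(y_t,w_t),\qquad g_t=\hat G(x_t),\qquad\theta=h^2/\tau^2\in[1/2,1],\qquad\varepsilon'=\varepsilon/h .$$
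The projections $P,N,U$ are evaluated at $y_t$. By compactness, it suffices to treat $y_0$ in a small neighborhood of a given $\bar y\in K$. Let $y^*=\varphi_\infty(\bar y)$.

*Step 1: Entering the layer.* Lemma 3.2(a) gives $x_{t+1}=x_t-\theta\nu(x_t)+O(h^2)$. Since $\pi(x_t-\theta\nu(x_t))=y_t$,
$$\|\nu(x_{t+1})\|\le(1-\theta)\|\nu(x_t)\|+Ch^2,\qquad\|y_{t+1}-y_t\|\le Ch^2 .$$
The iterates therefore stay in $\mathcal T$. The sequence $w_t$ is bounded by a fixed constant after one step if $\sigma=0$, and after $O(|\log h|)$ steps otherwise.

From then on $g_t$ is bounded, and $\mathrm D\pi=P+O(h^2)$ on the segment $[x_t,x_{t+1}]$. Using $w=(x-y)/\tau^2-H(y)/2$, we obtain
$$y_{t+1}-y_t=h^2Pg_t+O(h^4\|g_t\|),\qquad w_{t+1}-w_t=\theta Ng_t+O(h^2\|g_t\|).\tag{8}$$
Lemma 3.2(b) now gives $w_{t+1}=(1-\theta)w_t+O(\varepsilon)$. Thus $\|w_t\|\le C\varepsilon$ for all $t\ge t_1$, where $t_1=2$ if $\sigma=0$ and $t_1=O(|\log h|)$ otherwise. This step does not use the eigengap at index $d$.

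*Step 2: Following the flow.* While $t\ge t_1$ and $y_t$ lies in a fixed compact subset of $W$, Lemma 3.2(c) and $g_t=\hat Ug_t$ give
$$Pg_t=\xi(y_t)+O(\varepsilon),\qquad Pg_t=Ug_t+O(\varepsilon\|g_t\|).\tag{9}$$
By (8), $y_{t+1}=y_t+h^2\xi(y_t)+O(h^2\varepsilon)$, which is a perturbed Euler scheme. For fixed $T>0$ and $t_0=\lceil T/h^2\rceil$, the discrete Gronwall inequality gives
$$\|y_t-\varphi_{h^2t}(y_0)\|\le C_T(\varepsilon+h^2t_1),\qquad t\le t_0.\tag{10}$$
By induction, this bound also keeps the iterates in a compact subset of $W$. Given any neighborhood $O'$ of $y^*$, we can therefore choose $T$ and the neighborhood of $\bar y$ so that $y_{t_0}\in O'$ for large $n$.

*Step 3: Contraction.* By stability and Lyapunov's theorem, there are an inner product $\langle\cdot,\cdot\rangle_*$ on $\mathbb R^D$, a constant $\beta>0$ and a closed ball $O\subset\mathcal B$ around $y^*$ such that
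$$\langle\mathrm D\xi(y)v,v\rangle_*\le-\beta\|v\|_*^2\qquad(y\in O,\ v\in\operatorname{range}U(y)).\tag{11}$$
Take $O$ so small that, on a neighborhood of it, $\lambda_{d+1}<0$ and all zeros of $\xi$ are stable.

The tangential part of $\hat G$ depends on the fast variable $w$ at order one. To separate the two motions, define near $O\times\{0\}$
$$m(y,w)=-N_y\,\hat G\circ\Xi,\qquad v(y,w)=P_y\,\hat G\circ\Xi-\xi(y,m(y,w))+\xi(y,0).$$
By Lemma 3.2(c), both $m-w$ and $v-\xi(y)$ are negligible. Let $m_t,v_t$ be their values at $(y_t,w_t)$. Then $Pg_t=v_t+O(\|m_t\|)$, so $\|g_t\|$ is comparable to $\|v_t\|+\|m_t\|$. For $t\ge t_0$ and $y_t\in O$, (8) becomes
$$y_{t+1}-y_t=h^2v_t+O(h^2\|m_t\|+h^4\|v_t\|),\qquad w_{t+1}-w_t=-\theta m_t+O(h^2\|g_t\|).$$
In one step, a negligible function therefore changes by $O(\varepsilon'\|m_t\|+\varepsilon'h^2\|v_t\|)$. Hence
$$\|m_{t+1}\|\le(\tfrac12+C\varepsilon')\|m_t\|+C_1h^2\|v_t\|_*,\tag{12}$$
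$$v_{t+1}=v_t+h^2\mathrm D\xi(y_t)v_t+O(\varepsilon'\|m_t\|+\varepsilon'h^2\|v_t\|).$$

The second formula in (9) gives $\|v_t-Uv_t\|\le C(\varepsilon\|v_t\|+\|m_t\|)$. So (11) implies
$$\langle\mathrm D\xi(y_t)v_t,v_t\rangle_*\le-(\beta-C\varepsilon)\|v_t\|_*^2+C\|v_t\|_*\|m_t\|.$$
Expanding the squared norm of $v_t+h^2\mathrm D\xi(y_t)v_t$, we obtain for large $n$
$$\|v_{t+1}\|_*\le(1-\tfrac34\beta h^2)\|v_t\|_*+C\varepsilon'\|m_t\|.\tag{13}$$
Set $V_t=\|v_t\|_*+\frac{\beta}{4C_1}\|m_t\|$. Since $\varepsilon'\to0$, (12) and (13) give
$$V_{t+1}\le(1-\tfrac12\beta h^2)V_t .$$

The length of the path from time $t_0$ until $y_t$ first leaves $O$ is thus at most
$$h^2\sum_{t\ge t_0}\|g_t\|\le CV_{t_0}\le C(\|y_{t_0}-y^*\|+\varepsilon).\tag{14}$$
The constant does not depend on $O'$. If $O'$ is small enough, $y_t$ never leaves $O$. Then $x_t$ converges to a point $x^*$, and $\|x_t-x^*\|\le C(1-\beta h^2/2)^{t-t_0}$ for $t\ge t_0$. Since $h^2t_0\le T+1$ and $\mathcal T$ is bounded, (a) follows.

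By continuity $\hat G(x^*)=0$, and Lemma 3.2(c) gives $\hat\lambda_{d+1}(x^*)<0$. Theorem 3.3, applied to $O$, proves (b).

*Step 4: Locating the limit.* The map $\varphi_\infty$ is constant along the flow, so $\mathrm D\varphi_\infty\,\xi=0$. Differentiating at a stable zero gives $\mathrm D\varphi_\infty\,\mathrm D\xi=0$, and hence $\mathrm D\varphi_\infty\,U=0$ there. By Lemma B.1 and the $C^2$ regularity of $\varphi_\infty$,
$$\|\mathrm D\varphi_\infty(y)U(y)\|\le C\|\xi(y)\|,\qquad y\in O.$$

We claim that $\|\mathrm D\varphi_\infty Ug_t\|\le C\varepsilon\|g_t\|$. By (9), $Ug_t-\xi(y_t)=O(\varepsilon)$. If $\|g_t\|<\varepsilon$, then $\xi(y_t)=O(\varepsilon)$ and the claim follows. If $\|g_t\|\ge\varepsilon$, then $\|\xi(y_t)\|\le C\|g_t\|$, and the claim follows from
$$\mathrm D\varphi_\infty Ug_t=\mathrm D\varphi_\infty U\,(Ug_t-\xi(y_t)).$$

Taylor's formula, (8) and (9) now give
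$$\|\varphi_\infty(y_{t+1})-\varphi_\infty(y_t)\|\le Ch^2\varepsilon\|g_t\|.$$
By (14), these increments sum to $O(\varepsilon)$ over $t\ge t_0$. By (10), $\varphi_\infty(y_{t_0})=\varphi_\infty(y_0)+O(\varepsilon+h^2t_1)$. Finally, $x^*$ is within $C\varepsilon$ of a stable ridge point, which $\varphi_\infty$ fixes. Hence $\varphi_\infty(\pi(x^*))=x^*+O(\varepsilon)$, which proves (c). ∎

**Proof of Corollary 3.5.** By Theorem 3.4, each limit is within $C\varepsilon$ of $\varphi_\infty(X_i)\in R$. Near $R$, the map $\varphi_\infty$ is a $C^2$ retraction onto $R$, and hence a submersion. Therefore, for small $s$ and uniformly in $y\in R$,
$$\mathbb P\big(X_i\in K,\ \|\varphi_\infty(X_i)-y\|\le s\big)\ge cs^d .$$
Take a union bound over an $s$-net of $R$ with $s=C(\log n/n)^{1/d}$. With probability tending to one, the points $\varphi_\infty(X_i)$ are $2s$-dense in $R$. ∎

## Appendix D. Proofs of Theorem 4.1, Theorem 4.2, and Corollary 4.3

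**Proof of Theorem 4.1.** Work on $\mathcal E_n$. The restriction $\tilde\ell=a|_{\Omega_q}$ equals $\log\hat f_h$ up to a constant. Let $\tilde U$ be its trailing projection, and put $\tilde\xi=\tilde U\operatorname{grad}\tilde\ell$. By Lemma 3.1, $\tilde U-U$ and $\tilde\xi-\xi$ are negligible near $K$. The section $U\tilde\xi$ has the same zeros as $\tilde\xi$, and Lemma B.1 applies to it.

Let $x=su=\Xi(u,w)$, with $u\in K$ and $\|w\|\le w_0$. Then $s=1+O(h^2)$. Write $\hat L_s=\partial_s\hat L(su)$. In polar coordinates,
$$P\nabla\hat L=s^{-1}\operatorname{grad}_u\hat L,\qquad P\nabla^2\hat L\,P=s^{-2}\mathcal H_u\hat L+s^{-1}\hat L_sP,$$
$$P\nabla^2\hat L\,u=s^{-1}\operatorname{grad}_u\hat L_s-s^{-2}\operatorname{grad}_u\hat L .$$
The penalty $\delta$ does not depend on $u$. Lemma 3.1(b), integrated from $1$ to $s$, therefore gives
$$\begin{aligned}
P\nabla\hat L&=s^{-1}\operatorname{grad}\tilde\ell+O(h^2\varepsilon),\\
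P\nabla^2\hat L\,P&=T+O(h^2\varepsilon),\qquad T:=s^{-2}\mathcal H\tilde\ell+s^{-1}\hat L_sP,\\
P\nabla^2\hat L\,u&=-s^{-2}\operatorname{grad}\tilde\ell+O(\varepsilon).
\end{aligned}$$
The mixed block is nearly parallel to the gradient, and this yields the improved bound.

Let $e$ be a unit eigenvector of $\nabla^2\hat L$ whose eigenvalue $\lambda$ is among the first $d$. By Lemma 3.2(a), $u^Te=O(h^2)$. Apply $\tilde U$, which commutes with $T$, to the eigenvalue equation:
$$(\lambda-T)\tilde Ue=(u^Te)\,\tilde U\nabla^2\hat L\,u+O(h^2\varepsilon)=O\big(h^2(\varepsilon+\|\tilde\xi(u)\|)\big).$$
On the sphere, $A_w=-(u^Tw)P$ and $\hat L_s=-u^Tw+O(\varepsilon)$. Hence $T=\mathcal H\ell+A_w+O(\varepsilon)$. By Lemma 3.2(c) and the eigengap, $\lambda-T$ has a uniformly bounded inverse on the range of $\tilde U$. Thus $\|\tilde U(I-\hat U)\|\le Ch^2(\varepsilon+\|\tilde\xi(u)\|)$. Since $\nabla\hat L$ is bounded,
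$$\tilde U\hat G(x)=s^{-1}\tilde\xi(u)+O\big(h^2(\varepsilon+\|\tilde\xi(u)\|)\big).\tag{15}$$

If $x\in\hat R_d$ and $u\in K$, then $w=O(\varepsilon)$ and (15) gives $\tilde\xi(u)=O(h^2\varepsilon)$. By Lemma B.1, $\operatorname{dist}(u,\tilde R_d)\le Ch^2\varepsilon$.

Conversely, let $u\in\tilde R_d\cap K$. By Lemma 3.2(b) and the intermediate value theorem, there is $w=O(\varepsilon)$ with $N_u\hat G(\Xi(u,w))=0$. At this point, (15) gives $(N_u+\tilde U)\hat G=O(h^2\varepsilon)$. Since $\hat G=\hat U\hat G$ and $\hat U=N_u+\tilde U+O(\varepsilon)$, we get $\hat G=O(h^2\varepsilon)$. Lemma B.1 for the sections (7) gives a point of $\pi(\hat R_d)$ within $Ch^2\varepsilon$ of $u$. ∎

**Proof of Theorem 4.2.** Every smooth function on $M$ is a log-density up to an additive constant, so we may prescribe the derivatives of $\ell$ at a point. Primes refer to $g'$.

*Case 1: $dj(y)\ne0$ for some $y$.* Choose $d\ell(y)=0$ and $\mathcal H\ell(y)=B$, where $B$ is negative definite with simple spectrum. Then $\mathrm D\xi(y)=UB$, so $y$ is a stable ridge point. The $g'$-Hessian of $\ell-j$ at $y$ is $B-\mathcal H'j$. After a small perturbation of $B$, it has simple spectrum and its last eigenvector is not annihilated by $dj$. Its principal gradient is then nonzero.

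In the remaining cases $j$ is constant. We will choose a covector $\alpha\neq0$ at a point $y$, with $g$-dual $v$, and a negative semidefinite form $B$ with simple spectrum and kernel $\mathbb Rv$. Take $\ell=\ell_0+t\ell_1$, where at $y$
$$d\ell_0=0,\qquad\mathcal H\ell_0=B,\qquad d\ell_1=\alpha,\qquad\mathcal H\ell_1=0 .$$
The gradient $tv$ lies in the first eigenspace, so $y$ is a ridge point. It is stable at $t=0$, and hence for small $t$.

*Case 2: $g'$ is not proportional to $g$ at some $y$.* Choose $\alpha$ whose $g$-dual and $g'$-dual are not parallel. Then $\alpha$ does not vanish on the $g'$-orthogonal complement of $v$. On this complement, $B$ can be any negative definite form. We can therefore make its spectrum simple for both metrics, with $\alpha$ nonzero on the last $g'$-eigenvector. Since $\mathcal H'\ell=B+O(t)$ and $d\ell=t\alpha$, the $g'$-principal gradient is nonzero for small $t\neq0$.

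*Case 3: $g'=e^{2\phi}g$, and $d\phi(y)\ne0$ for some $y$.* Choose an orthonormal basis with $e_q=\operatorname{grad}\phi/\|d\phi\|$. Let $v=e_1$ and $B=\operatorname{diag}(0,-1,\dots,1-q)$. The conformal change formula gives
$$\begin{aligned}
\mathcal H'\ell&=\mathcal H\ell-d\phi\otimes d\ell-d\ell\otimes d\phi+\langle d\phi,d\ell\rangle g\\
&=B-t\|d\phi\|(e_1e_q^T+e_qe_1^T).
\end{aligned}$$
For small $t\ne0$, the spectrum is simple and the last eigenvector has a nonzero $e_1$-component. The principal gradient is again nonzero.

Since $O$ is connected, these cases are exhaustive. ∎

**Proof of Corollary 4.3.** If $g'$ is a constant multiple of $g$, then $j$ is constant and $\Phi$ preserves ridges and stability. Apply Theorem 3.3 to $\Phi(M)$.

Otherwise, take $f$ and $y$ from Theorem 4.2. On a neighborhood of $\Phi(y)$ in $\Phi(M)$, the transformed log-density has an eigengap and its principal gradient does not vanish. Apply Theorem 3.3 to a smaller compact neighborhood. With probability tending to one, $\hat R_d$ stays at a fixed positive distance from $\Phi(y)$. ∎
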